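\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\IL{\mathit{IL}}
\def\GH{\mathit{GH}}
\def\CH{\mathit{CH}}
\def\HH{\mathit{HH}}
\def\PHHZ{\mathcal{PHHZ}}
\def\BDB{\mathbb{BB}}
\def\id{\mathrm{id}}

\begin{document}

\title[Stability of persistent double homology]
{A direct proof of stability for bigraded persistent double homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bahri, Limonchenko, Panov, Song and Stanley that the bigraded persistent double homology of a finite pseudo-metric space is stable in the Gromov--Hausdorff distance. The interleaving is given by an explicit formula, and it is verified by transposing the prism identity for chains on a simplex.
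\end{abstract}

\maketitle

\section{Introduction}

For a finite pseudo-metric space $X$, persistent homology records how the homology of the Vietoris--Rips complex $R(X,t)$ changes with~$t$. Toric topology refines this invariant by passing to the moment-angle complex $\mathcal Z_{R(X,t)}$, whose bigraded homology is the sum of the groups $\widetilde H_*(R(I,t))$ over all subsets $I\subset X$. Limonchenko, Panov, Song and Stanley~\cite{LPSS} put a differential $\partial'$ on this sum and called the resulting homology the double homology. As $t$ varies, it forms a bigraded persistence module $\PHHZ(X)$.

The main theorem of Bahri, Limonchenko, Panov, Song and Stanley~\cite{BLPSS} bounds the interleaving distance between $\PHHZ(X)$ and $\PHHZ(Y)$ by twice the Gromov--Hausdorff distance between $X$ and~$Y$. For ordinary persistent homology, the same bound is obtained by pushing classes forward along a map $f\colon X\to Y$ that moves points only slightly~\cite{CDO}. This fails for double homology, because passing from $I$ to $f(I)$ need not preserve the bidegree or commute with~$\partial'$.

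The proof in~\cite{BLPSS}, which is the only earlier one known to us, therefore reduces to bijections. It expresses the Gromov--Hausdorff distance through correspondences, introduces a second distance defined by bijections, and obtains a bound in that distance by applying the ordinary stability theorem to every subset. It then turns a correspondence into a bijection by repeatedly doubling points, and shows by a spectral sequence that doubling preserves double homology.

These steps become unnecessary if one pulls back along~$f$. The differential $\partial'$ is the transpose of the boundary operator of the full simplex on~$X$. We observe that any operator on chains that moves points by at most $r$ can be transposed in the same way, at the price of increasing $t$ by~$2r$. The transposes of maps $X\to Y$ and $Y\to X$ are then the interleaving maps, and the transpose of the prism identity says that they form an interleaving.

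The tools are classical. Proposition~\ref{canonical} is the contiguity argument of Chazal, de~Silva and Oudot~\cite[Propositions~3.3 and~3.5]{CDO}. The view of $\partial'$ as a coboundary with coefficients in a functor on subsets appears in~\cite[Section~3.4]{BLPSS}, where it is credited to Kishimoto; see also~\cite{Cha,Val}. Controlled homomorphisms are modelled on those of controlled algebra~\cite{Qui}. Comparing close maps by a prism is standard in coarse cohomology~\cite{Roe}, and Dey and Plaut~\cite{DP} use it to prove stability of skeletal homology. Our contribution is the transposition of Definition~\ref{transpose}, which makes these tools apply to double homology.

In Section~\ref{prelim} we fix notation and recall the prism identity.

Section~\ref{double} contains the definition of persistent double homology.

In Section~\ref{stability} we construct the transposition and prove the Stability Theorem (Theorem~\ref{main}) from the definitions. As in~\cite{BLPSS}, the version for barcodes then follows from the Isometry Theorem.

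\section{Preliminaries}\label{prelim}

\subsection{Persistence modules and the Vietoris--Rips filtration}
Coefficients are taken in a principal ideal domain~$\mathbf k$. A \emph{persistence module} $\mathcal M$ is a functor from the poset $\mathbb R_{\ge0}$ to $\mathbf k$-modules. We write $M_t$ for its values and $\eta_{s,t}\colon M_s\to M_t$, $s\le t$, for its structure maps.

For a finite subset $I$ of a pseudo-metric space and $t\ge0$, the \emph{Vietoris--Rips complex} $R(I,t)$ consists of the subsets of $I$ in which all distances are at most~$t$. In particular, $R(\varnothing,t)=\{\varnothing\}$, whose reduced homology is $\mathbf k$ in degree~$-1$.

\subsection{Chains on a simplex}
Let $X$ be a finite set with a chosen total order, and let $C(X)$ be the augmented oriented chain complex of the full simplex on~$X$. It has one basis element $[I]=[x_1,\dots,x_j]$ for each subset $I=\{x_1<\dots<x_j\}$, including the empty one. As usual, a bracket is alternating in its entries and vanishes if two of them coincide. The boundary operator, and the chain map induced by a map of sets $u\colon X\to Y$, are
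\[
  \partial[I]=\sum_{k=1}^j(-1)^{k-1}[I\setminus x_k],\qquad
  u_\#[I]=[ux_1,\dots,ux_j].
\]

The following \emph{prism identity} is standard; compare~\cite[proof of Theorem~2.10]{Hat}.

\begin{proposition}\label{prism}
For any maps $u,v\colon X\to Y$ there is a homomorphism $P\colon C(X)\to C(Y)$ such that
\[
  v_\#-u_\#=\partial P+P\partial
\]
and each $P[I]$ is a linear combination of elements $[J]$ with $J\subset u(I)\cup v(I)$.
\end{proposition}
\begin{proof}
Put $P[I]=\sum_{k=1}^j(-1)^{k-1}[ux_1,\dots,ux_k,vx_k,\dots,vx_j]$. In $\partial P[I]$, the faces that omit the entry $ux_k$ or $vx_k$ from the $k$th term telescope to $v_\#[I]-u_\#[I]$. The remaining faces add up to $-P\partial[I]$.
\end{proof}

\section{Bigraded persistence and double homology}\label{double}

Let $X$ be a finite pseudo-metric space. Double homology is defined in terms of the Hochster decomposition~\cite[Section~4.5]{BP}, which identifies $H_*(\mathcal Z_{R(X,t)})$, naturally in~$t$, with
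\[
  \CH(X,t)=\bigoplus_{I\subset X}\widetilde H_*(R(I,t)).
\]
The part of bidegree $(-i,2j)$ is the sum of the groups $\widetilde H_{j-i-1}(R(I,t))$ with $|I|=j$. Write $\alpha_I$ for the components of $\alpha\in\CH(X,t)$. The differential of~\cite{LPSS} is
\begin{equation}\label{differential}
  (\partial'\alpha)_I=\sum_{k=1}^j(-1)^{k-1}\iota_*(\alpha_{I\setminus x_k}),
  \qquad I=\{x_1<\dots<x_j\},
\end{equation}
where $\iota$ is the inclusion $R(I\setminus x_k,t)\subset R(I,t)$. In~\cite{LPSS,BLPSS} there is a further factor $(-1)^{p+1}$ on the groups~$\widetilde H_p$. We omit it, since it changes neither the cycles nor the boundaries.

\begin{definition}[\cite{LPSS,BLPSS}]
The \emph{double homology} $\HH_*(\mathcal Z_{R(X,t)})$ is the homology of $(\CH(X,t),\partial')$. For $s\le t$, the inclusions $R(I,s)\subset R(I,t)$ induce a chain map $\eta_{s,t}\colon\CH(X,s)\to\CH(X,t)$. The resulting bigraded persistence module
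\[
  \PHHZ(X)\colon t\mapsto\HH_*(\mathcal Z_{R(X,t)})
\]
is the \emph{persistent double homology} of~$X$.
\end{definition}

\section{Stability}\label{stability}

\subsection{Distance functions}
A map $u$ between two subsets of a pseudo-metric space $(Z,d)$ is an \emph{$r$-map} if $d(x,ux)\le r$ for all $x$ in its domain. The composite of an $r$-map and an $r'$-map is an $(r+r')$-map. Let $N_r(I)$ be the set of points of $Z$ at distance at most $r$ from some point of~$I$. An $r$-map $J\to I$ exists exactly when $J\subset N_r(I)$.

\begin{definition}\label{gh}
The \emph{Gromov--Hausdorff distance} $d_{\GH}(X,Y)$ is the infimum of the numbers $r$ for which $X$ and $Y$ embed isometrically in a pseudo-metric space $Z$ so that $X\subset N_r(Y)$ and $Y\subset N_r(X)$.
\end{definition}

\begin{definition}
An \emph{$\epsilon$-interleaving} of persistence modules $\mathcal M$ and $\mathcal M'$ consists of homomorphisms $\beta_t\colon M_t\to M'_{t+\epsilon}$ and $\gamma_t\colon M'_t\to M_{t+\epsilon}$ that commute with the structure maps and satisfy
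\[
  \gamma_{t+\epsilon}\beta_t=\eta_{t,t+2\epsilon},\qquad
  \beta_{t+\epsilon}\gamma_t=\eta_{t,t+2\epsilon}.
\]
For bigraded modules, $\beta_t$ and $\gamma_t$ are required to preserve the bidegree. The \emph{interleaving distance} $d_{\IL}(\mathcal M,\mathcal M')$ is the infimum of the $\epsilon\ge0$ for which an $\epsilon$-interleaving exists.
\end{definition}

\subsection{The transposition operation}
All sets in this subsection are finite subsets of one pseudo-metric space~$Z$. We write
\[
  (J,s)\preceq(I,t)\quad\text{if}\quad s\le t\ \text{ and }\ J\subset N_{(t-s)/2}(I).
\]
This relation is transitive by the triangle inequality.

\begin{proposition}\label{canonical}
Let $(J,s)\preceq(I,t)$ and $r=(t-s)/2$. All $r$-maps $J\to I$ are simplicial maps $R(J,s)\to R(I,t)$, and they all induce the same homomorphism
\[
  \phi_{J,s}^{I,t}\colon\widetilde H_*(R(J,s))\to\widetilde H_*(R(I,t)).
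\]
Moreover, if $(L,s)\preceq(J,t)\preceq(I,t')$, then
\begin{equation}\label{compose}
  \phi_{J,t}^{I,t'}\,\phi_{L,s}^{J,t}=\phi_{L,s}^{I,t'}.
\end{equation}
\end{proposition}
\begin{proof}
Let $u,v\colon J\to I$ be $r$-maps and let $\sigma\in R(J,s)$. The set $u(\sigma)\cup v(\sigma)$ lies in $N_r(\sigma)$, so all distances in it are at most $s+2r=t$, and it is a simplex of $R(I,t)$. Hence $u$ and $v$ are simplicial, and the operator of Proposition~\ref{prism} restricts to a chain homotopy between them. For~\eqref{compose}, note that the left side is induced by a composite which is a $\frac{t'-s}2$-map $L\to I$.
\end{proof}

\begin{definition}\label{transpose}
Let $T\colon C(X)\to C(Y)$ be a homomorphism of $\mathbf k$-modules, with matrix given by $T[I]=\sum_J T_{JI}[J]$. We call $T$ \emph{$r$-controlled} if $J\subset N_r(I)$ whenever $T_{JI}\ne0$. In this case, for $t\ge s+2r$, the \emph{transpose} of $T$ is
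\[
  T^*_{s,t}\colon\CH(Y,s)\to\CH(X,t),\qquad
  (T^*_{s,t}\alpha)_I=\sum_{J\colon T_{JI}\ne0}T_{JI}\,\phi_{J,s}^{I,t}(\alpha_J).
\]
\end{definition}

The transpose is linear in~$T$. The operators $\partial$ and $\id$ on $C(X)$ are $0$-controlled, and for $J\subset I$ the map $\phi_{J,s}^{I,t}$ is induced by the inclusion. Comparing with~\eqref{differential} and the definition of $\eta_{s,t}$, we get
\begin{equation}\label{basic}
  \partial^*_{t,t}=\partial',\qquad \id^*_{s,t}=\eta_{s,t}.
\end{equation}

\begin{example}\label{pullback}
If $f\colon X\to Y$ is an $r$-map, then $f_\#$ is $r$-controlled, because $f(I)\subset N_r(I)$. The $I$-component of $(f_\#)^*_{s,t}\alpha$ is zero unless $f$ is injective on~$I$. If it is injective, the component is $\alpha_{f(I)}$, carried back to $I$ by $(f|_I)^{-1}$ and multiplied by the sign in $f_\#[I]=\pm[f(I)]$. In particular, $(f_\#)^*_{s,t}$ preserves the bidegree.
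\end{example}

\begin{proposition}\label{product}
Let $T\colon C(X)\to C(Y)$ be $r$-controlled and let $S\colon C(Y)\to C(W)$ be $r'$-controlled. Then $ST$ is $(r+r')$-controlled, and
\[
  (ST)^*_{s,t'}=T^*_{t,t'}\,S^*_{s,t}\qquad\text{for }t\ge s+2r',\ t'\ge t+2r.
\]
\end{proposition}
\begin{proof}
If $S_{LJ}T_{JI}\ne0$, then $L\subset N_{r'}(J)\subset N_{r+r'}(I)$, which gives the first claim. By~\eqref{compose}, both sides of the formula send $\alpha$ to the element with $I$-component $\sum S_{LJ}T_{JI}\,\phi_{L,s}^{I,t'}(\alpha_L)$, summed over these pairs $(J,L)$.
\end{proof}

\subsection{Stability for $\PHHZ$}
We now prove the main theorem of~\cite{BLPSS}.

\begin{theorem}\label{main}
Any two finite pseudo-metric spaces $X$ and $Y$ satisfy
\[
  d_{\IL}(\PHHZ(X),\PHHZ(Y))\le2d_{\GH}(X,Y).
\]
\end{theorem}
\begin{proof}
Let $r>d_{\GH}(X,Y)$ and $\epsilon=2r$. By Definition~\ref{gh}, we may place $X$ and $Y$ in a common space and choose $r$-maps $f\colon X\to Y$ and $g\colon Y\to X$. Put
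\begin{align*}
  \beta_t&=(g_\#)^*_{t,t+\epsilon}\colon\CH(X,t)\to\CH(Y,t+\epsilon),\\
  \gamma_t&=(f_\#)^*_{t,t+\epsilon}\colon\CH(Y,t)\to\CH(X,t+\epsilon).
\end{align*}
These maps preserve the bidegree by Example~\ref{pullback}. By Proposition~\ref{product} and~\eqref{basic}, the identities $g_\#\partial=\partial g_\#$ and $g_\#\,\id=\id\,g_\#$ transpose to
\[
  \partial'\beta_t=\beta_t\partial',\qquad
  \eta_{s+\epsilon,t+\epsilon}\,\beta_s=\beta_t\,\eta_{s,t}\quad(s\le t).
\]
So the $\beta_t$ induce maps on double homology that commute with the structure maps. The same holds for the~$\gamma_t$.

Proposition~\ref{prism}, applied to $\id$ and $gf\colon X\to X$, gives
\[
  g_\#f_\#-\id=\partial P+P\partial.
\]
Here $P$ is $2r$-controlled, because $I\cup gf(I)\subset N_{2r}(I)$. As $2\epsilon=4r$, this identity transposes to
\[
  \gamma_{t+\epsilon}\beta_t-\eta_{t,t+2\epsilon}
  =P^*_{t,t+2\epsilon}\,\partial'+\partial'P^*_{t,t+2\epsilon}.
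\]
Thus $\gamma_{t+\epsilon}\beta_t=\eta_{t,t+2\epsilon}$ on double homology, and by symmetry $\beta_{t+\epsilon}\gamma_t=\eta_{t,t+2\epsilon}$. We have obtained a $2r$-interleaving for every $r>d_{\GH}(X,Y)$.
\end{proof}

Over a field, a persistence module $\mathcal M$ with finite-dimensional values has a barcode $B(\mathcal M)$. The Isometry Theorem~\cite[Theorem~3.4]{Les} states that for two such modules the bottleneck distance $W_\infty(B(\mathcal M),B(\mathcal M'))$ equals $d_{\IL}(\mathcal M,\mathcal M')$. (It is stated for modules over~$\mathbb R$; we extend modules and interleavings by zero to $t<0$.) Applying it in each bidegree gives the barcode form of the theorem.

\begin{corollary}
If $\mathbf k$ is a field, the bigraded barcodes $\BDB(X)$ of $\PHHZ(X)$ and $\BDB(Y)$ of $\PHHZ(Y)$ satisfy
\[
  W_\infty(\BDB(X),\BDB(Y))\le2d_{\GH}(X,Y),
\]
where bars are matched only within the same bidegree.
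\end{corollary}

The doubling invariance on which the proof in~\cite{BLPSS} rests is the case $r=0$ of our argument.

\begin{example}
Let $Y=X\sqcup\{x'\}$, where $x'$ is at distance $0$ from a point $x\in X$. The inclusion $f\colon X\to Y$ and the retraction $g\colon Y\to X$ with $gx'=x$ are $0$-maps. Here $\gamma_t$ discards the components $\alpha_J$ with $x'\in J$, so it is the map shown to be a quasi-isomorphism in~\cite[Section~4.2]{BLPSS}. The proof of Theorem~\ref{main} supplies an explicit chain homotopy inverse~$\beta_t$.
\end{example}

\end{document}
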